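\documentclass{article}

\usepackage[hidelinks]{hyperref}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\score}{\mathrm{score}}
\newcommand{\prob}[3]{
\begin{description}
 \item[Name:] #1
 \item[Given:] #2
 \item[Question:] #3
\end{description}}

\begin{document}

\title{Selecting Voting Locations, Block by Block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When voters will travel only so far, the choice of polling places can decide
an election. Fitzsimmons and Lev proved that constructive and destructive
control of this kind are NP-complete for plurality elections in the plane, even
with two candidates and a common distance-bound. Their proof goes through
vertex cover in planar graphs of maximum degree three, a grid-drawing theorem,
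and a subdivision lemma. We give a short proof that needs none of these. It
reduces directly from Independent Set in arbitrary graphs, gives explicit
coordinates, and counts the votes in one line. Separately, by combining the
same count with the classical results on planar graphs, we show that both
problems stay NP-complete when each voter can reach at most two polling places,
a case that Fitzsimmons and Lev left open.
\end{abstract}

\section{Introduction}

Voting in person requires a trip, and a voter who finds the trip too long stays
home. An official who decides which polling places to open therefore has a say
in who votes. \citet{FL20} modeled this as a control problem: each voter has a
location and a distance-bound, and the election chair must open at least $k$
polling places from a given list. Their main theorem (their Theorem~3) says
that in the plane it is NP-complete to decide whether the chair can make a
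given candidate win, or lose, a plurality election, even with two candidates
and equal distance-bounds.

Their proof has four stages. It starts from the hardness of vertex cover in
planar graphs of maximum degree three \citep{GJ77}, draws the graph on a grid
\citep{Val81}, subdivides the edges so as to control both parities and lengths,
and finally places a gadget on each edge and accounts for the votes. We know of
no other proof in the literature.

Two ideas allow a more direct route. The first is to let each polling place
bring in equally many voters for both candidates, where only the voters for the
preferred candidate can be shared between places. That candidate then wins, by
a tie, exactly when no voter is shared. The second is to lay out the polling
places in a rectangle of city blocks, with rows for the vertices of a graph and
columns for its edges. Selecting a place in a block means choosing between east
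and west and, independently, between north and south. So rows and columns cross
freely, and the graph need not be planar or be drawn at all.

In this paper we \textbf{prove the theorem of Fitzsimmons and Lev in full},
using no outside result other than the NP-completeness of Independent Set. We
then \textbf{answer their question about voters who can reach at most two
polling places}: in the same two-candidate setting in the plane, this case is
NP-complete as well. Only this second result uses planar graphs and grid
drawings.

\section{Related Work}

Constructive control goes back to \citet{BTT92} and destructive control to
\citet{HHR07}. The geographic model, the problems we study, and
Theorem~\ref{thm:main} are all due to \citet{FL20}.

Our vote count turns control into a packing problem, and the hardness of
packing in the plane is classical. \citet{FPT81} proved it for squares by a
reduction from 3SAT with crossing gadgets, and \citet{CCJ90} proved it for
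independent sets in unit disk graphs by subdividing grid drawings.
Section~\ref{sec:two} follows the latter method, as does the proof of
Fitzsimmons and Lev.

The mechanism behind our blocks also comes from this literature. \citet{Mar05}
used shifted disks and squares in a grid to pass information horizontally and
vertically, an approach now known as grid tiling
\citep[Chapter~14]{CFK15}. Closest to our layout is the work of \citet{AS24} on
packing squares in simple polygons. There each square has four positions around
a reference center, vertices become rows, edges become columns, and pushes
travel independently through the crossings. Their reduction is from a planar
form of 3SAT and uses variable, push, and clause gadgets. \citet{NLW23} encode
arbitrary graphs as weighted unit disk graphs by a lattice of crossing gadgets.
We borrow the idea of crossing rows and columns, but no theorem, from these
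works. In our setting an edge is encoded just by omitting two polling places
from a column, and repeating the columns takes the place of weights.

\section{Preliminaries}

We use the model of \citet{FL20}, specialized to plurality in the Euclidean
plane. Each voter $v$ has a ranking of the candidates, a location $x_v$, and a
distance-bound $d_v$. Polling places are points, and all numbers in the input
are rational. Voter $v$ can \emph{reach} a polling place $\ell$ if
$\|x_v-\ell\|\le d_v$. Once a set of polling places is selected, each voter who
can reach at least one of them gives a single point to their top-ranked
candidate. All candidates of maximum score are winners.

\subsection{Electoral Control}

\prob{Constructive (Destructive) Polling Place Control}
{Candidates $C$, voters $V$ as above, a finite set $L$ of possible polling
places, a distinguished candidate $c\in C$, and an integer $k$.}
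{Can one select $L'\subseteq L$ with $|L'|\ge k$ so that $c$ is (is not) a
winner?}

\section{The Two-Party System}

From now on the candidates are $p$ and $r$. The chair wants $p$ to win in the
constructive case, and wants $r$ not to win in the destructive case.

\begin{theorem}[\citealp{FL20}]\label{thm:main}
For plurality elections with two candidates in the plane, Constructive and
Destructive Polling Place Control are both NP-complete, even if the voters
share a single distance-bound.
\end{theorem}

\begin{proof}
Both problems are in NP, since the scores under a given selection can be
computed by comparing squared distances. For hardness we first deal with the
votes, and then with the geometry.

Let $L$ and $P$ be finite sets of points. For $\ell\in L$, let $N(\ell)$ be the
set of points of $P$ at distance at most $3/2$ from $\ell$. Distinct
$\ell,\ell'\in L$ \emph{conflict} if $N(\ell)\cap N(\ell')\neq\emptyset$.

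\begin{lemma}\label{lem:count}
Given $L$, $P$, and $k$, where the points of $L$ are pairwise more than $3/2$
apart, we can build in polynomial time a constructive and a destructive
instance, with two candidates and all distance-bounds $3/2$, each of which is a
yes-instance if and only if $L$ has a conflict-free subset of size at
least~$k$.
\end{lemma}

\begin{proof}
Let $L$ be the possible polling places. Put one voter for $p$ at each point of
$P$. At each $\ell\in L$ put $|N(\ell)|$ voters for $r$; they can reach only
$\ell$. Selecting $L'\subseteq L$ gives
\[
\score(p)=\Bigl|\bigcup_{\ell\in L'}N(\ell)\Bigr|
\;\le\;\sum_{\ell\in L'}|N(\ell)|=\score(r),
\]
with equality exactly when $L'$ is conflict-free. So $p$ wins exactly when $L'$
is conflict-free, and with parameter $k$ this is the constructive instance.

For the destructive instance, add a polling place $q$ more than $3/2$ away from
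$L\cup P$, put one voter for $p$ at $q$, and use the parameter $k+1$. Now $r$
fails to win exactly when $q$ is selected and the other selected places are
conflict-free.
\end{proof}

We reduce from the following NP-complete problem (Clique in the complement
graph; \citealp{Kar72}).

\prob{Independent Set}
{A graph $G=(\{1,\dots,n\},E)$ and an integer $t$ with $1\le t\le n$.}
{Does $G$ have $t$ pairwise nonadjacent vertices?}

Let $m=n|E|$, and let $e_1,\dots,e_m$ list each edge $n$ times. For
$1\le i\le n$ and $0\le j\le m$, \emph{block} $(i,j)$ is the axis-parallel
$4\times4$ square centered at $(4j,4i)$. It lies in row $i$ and column $j$, so
rows are numbered northward and columns eastward. We define $P$, $L$, and $k$,
in polynomial time, as follows (see Figure~\ref{fig:blocks}).

\begin{itemize}
\item $P$ consists of the centers of the blocks and the midpoints of their
sides.
\item $L$ contains the four places $(4j\pm1,4i\pm1)$ of each block $(i,j)$,
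called NE, NW, SE, and SW, with these exceptions:
  \begin{itemize}
  \item in column $0$, omit all west places;
  \item in column $j\ge1$, where $e_j=\{u,v\}$ and $u<v$, omit SE from block
  $(u,j)$ and NE from block $(v,j)$.
  \end{itemize}
\item $k=nm+t$.
\end{itemize}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.75]
\draw[gray] (0,0) rectangle (8,4);
\draw[gray] (4,0) -- (4,4);
\foreach \x/\y in {0/2,2/2,4/2,6/2,8/2,2/0,2/4,6/0,6/4}
  \fill (\x,\y) circle (0.07);
\foreach \x/\y/\lab in {1/3/NW,3/3/NE,1/1/SW,3/1/SE,5/3/NW,7/3/NE,5/1/SW,7/1/SE}
  \node at (\x,\y) {\scriptsize\lab};
\draw[dashed] (3,3) circle (1.5);
\draw[dashed] (5,1) circle (1.5);
\end{tikzpicture}
\caption{Two neighboring blocks. The dots are the points of $P$, and the
circles have radius $3/2$. The two circled places conflict at the midpoint of
the common side.}
\label{fig:blocks}
\end{figure}

Points of $L$ have two odd coordinates, so they are at least $2$ apart and
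Lemma~\ref{lem:count} applies. Points of $P$ have two even coordinates, so
their distance from a place is either $\sqrt2$ or at least $\sqrt{10}$. Hence
$N(\ell)$ consists of the center of $\ell$'s block and the midpoints of the two
sides nearest to $\ell$. Two places therefore conflict exactly when they are
\begin{enumerate}
\item[(a)] in the same block, or
\item[(b)] an east place of a block $(i,j)$ and a west place of block
$(i,j+1)$, or
\item[(c)] a north place of a block $(i,j)$ and a south place of block
$(i+1,j)$.
\end{enumerate}
It remains to show that $G$ has an independent set of size $t$ if and only if
$L$ has a conflict-free subset of size at least $k$.

Let $I$ be an independent set of size $t$. Direct row $i$ east if $i\in I$, and
west otherwise. Direct column $j\ge1$ south if the larger endpoint of $e_j$ is
in $I$, and direct all remaining columns north. In each block select the place
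given by the directions of its row and column, skipping the blocks $(i,0)$ with
$i\notin I$. We never ask for an omitted place: for $e_j=\{u,v\}$ with $u<v$,
SE in block $(u,j)$ would need both $u,v\in I$, and NE in block $(v,j)$ would
need both $v\in I$ and $v\notin I$. We have selected $nm+t$ places, at most one
per block. Since each row and each column keeps a single direction, there is no
conflict.

Conversely, let $L'\subseteq L$ be conflict-free with $|L'|\ge nm+t$. By~(a),
each of the $nm+n$ blocks holds at most one place of $L'$, so at most $n-t$
blocks are empty. Thus the set $I$ of rows with no empty block has size at
least $t$. Such a row uses an east place in column $0$, and so by~(b) it uses
an east place in every column. Suppose that $u<v$ are in $I$ and are adjacent
in $G$. The edge $\{u,v\}$ has $n$ columns and fewer than $n$ blocks are empty,
so one of these columns, say $j$, has no empty block. Block $(u,j)$ uses NE,
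because SE was omitted. By~(c), every block above it in column $j$ uses a north
place. Then block $(v,j)$ uses NE, which was omitted. This contradiction shows
that $I$ is independent.
\end{proof}

\subsection{Restricting the Overlap in the Planar Case}\label{sec:two}

Theorem~\ref{thm:main} does not limit the number of polling places that a voter
can reach, and in our construction this number is at most four. \citet{FL20}
note that in theirs it is at most three, show that the two-candidate problems
are in P when it is at most one, and ask about two. Lemma~\ref{lem:count}
answers this when combined with the two classical results used in their proof.

\begin{theorem}\label{thm:two}
For plurality elections with two candidates in the plane, Constructive and
Destructive Polling Place Control are both NP-complete, even if the voters
share a single distance-bound and each voter can reach at most two of the
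possible polling places.
\end{theorem}

\begin{proof}
Membership in NP is as before. We use the following two results.
\begin{itemize}
\item Vertex Cover, and hence Independent Set, is NP-complete for planar graphs
of maximum degree at most three \citep{GJ77}.
\item A planar graph of maximum degree at most four can be drawn in polynomial
time on a grid of polynomial size, with vertices at distinct grid points and
edges as simple paths along gridlines that meet vertices and other edges only
at their own ends (\citealp{Val81}; see also \citealp{BK98}).
\end{itemize}

Let $(G,t)$ be an instance of Independent Set with $G$ planar and of maximum
degree at most three. Draw $G$ as above and scale the drawing, with its grid,
by $6$. Each edge is now a chain of grid segments of length $6$; let $s$ be the
total number of these segments. In each edge, cut one segment into three
\emph{pieces} of length $2$, and each remaining segment into two pieces of
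length $3$. Let $H$ be the resulting subdivision of $G$, whose edges are the
pieces. Let $L$ be the vertex set of $H$, let $P$ be the set of midpoints of
the pieces, and let $k=t+s$.

An edge with $h$ segments becomes a path with $2h+1$ pieces. So $H$ arises from
$G$ by $s$ steps, each replacing an edge $uv$ by a path $u,a,b,v$. Such a step
raises the independence number by exactly one \citep{Pol74}. Indeed, an old
independent set misses $u$ or $v$, and so extends by $a$ or $b$. From a new
independent set we get an old one by removing at most one vertex: $u$ if the
set contains both $u$ and $v$, and otherwise whichever of $a,b$ it contains.
Thus $G$ has an independent set of size $t$ if and only if $H$ has one of size
$k$.

Fix any gridline. The points of $L$ on it are at least $2$ apart. The points of
$L$ off it are at least $2$ away from it, because their coordinates are
congruent to $0$, $2$, $3$, or $4$ modulo $6$. Every point of $L$ and every
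piece lies on a gridline. So all points of $L$ are at least $2$ apart, and the
points of $L$ within $3/2$ of the midpoint of a piece are exactly the two ends
of that piece. The conflicting pairs are therefore the edges of $H$, and
Lemma~\ref{lem:count} completes both reductions. In the instances built in its
proof, each voter at a point of $P$ can reach two polling places, and every
other voter can reach one.
\end{proof}

\section{Discussion and Future Work}

Two-party polling place control in the plane is already hard when the chair's
only task is to avoid serving a voter twice. Seen this way, its hardness
follows from Independent Set by one explicit construction. Our results also
hold in the unique-winner model: with two candidates, one is the unique winner
exactly when the other is not a winner, so the constructive and destructive
problems trade places.

The proof of Theorem~\ref{thm:two} still relies on planar graphs, since our
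crossings use voters who can reach four places. It would be interesting to find
a reduction for that theorem that is as direct as the one for
Theorem~\ref{thm:main}.

\end{document}
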